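# Constrained Least Squares on Smoothed Dense Data: Almost Linear Quantum Time for Boxes and a Speedup for the Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give quantum algorithms that minimize $\frac12\|Mx-b\|^2+\psi(x)$, where $M$ is a dense matrix of full column rank and $\psi$ is a closed convex function accessed through its proximal map. Input and output are classical, the dependence on the precision is polylogarithmic, and we assume access to QRAM.

Let $M$ be $d\times d$, and let $\bar\kappa$ bound the average of the ratios $\sigma_{\max}/\sigma_j$. Up to subpolynomial factors, our first algorithm takes time $\bar\kappa^{3/2}d^2$ and makes $\bar\kappa d$ proximal calls. A Gaussian perturbation of constant relative norm gives $\bar\kappa=O(\log d)$ with probability $0.99$, although the condition number can then be of order $d$. For such matrices and every $b$, box-constrained and $\ell_1$-regularized least squares take time $d^{2+o(1)}$, and least squares over the $n\times n$ semidefinite cone takes time $n^{\omega+2+o(1)}$. The best classical bounds known to us are $d^\omega$ and $n^{2\omega}$, even without constraints.

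A second algorithm handles every $d\times d$ matrix of condition number at most $\kappa$, in time about $d^2+d^{3/2}\kappa$ and with about $\kappa$ proximal calls. Purely linear objectives are not covered.

## 1 Introduction

We study the quantum complexity of constrained least squares problems at high precision. Let $M\in\mathbb R^{m\times d}$ have full column rank, let $b\in\mathbb R^m$, and let $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be closed, proper and convex. The problem is

$$\min_x\ f(x)=\tfrac12\|Mx-b\|^2+\psi(x). \tag{1}$$

A *proximal call* returns $\operatorname{prox}_{a\psi}(u)=\arg\min_x\{a\psi(x)+\frac12\|x-u\|^2\}$ for given $a>0$ and $u$. All proximal calls are classical. Writing $x^*$ for the minimizer of (1), we call $x$ an *$\epsilon$-solution* if

$$\|x-x^*\|\le\epsilon\|x^*\|,\qquad f(x)-f(x^*)\le\epsilon^2\|x^*\|^2 .$$

In particular, $x$ satisfies any constraints encoded in $\psi$ exactly.

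Problem (1) contains nonnegative least squares, the Lasso, and box-constrained quadratic optimization with Hessian $M^\top M$. For these, a proximal call takes time $O(d)$. It also contains semidefinite least squares,

$$\min\left\{\tfrac12\sum_{i=1}^m\big(A^{(i)}\bullet X-b_i\big)^2:\ X\in\mathcal S^n,\ X\succeq0\right\}, \tag{2}$$

where $d=n(n+1)/2$ and the rows of $M$ are the vectors $\operatorname{svec}(A^{(i)})$. Problem (2) is the least squares counterpart of the constraint system of semidefinite optimization (SDO).

### 1.1 Literature Review

Kerenidis and Prakash [2] proposed solving the Newton systems of an interior point method by a quantum linear system algorithm (QLSA) followed by tomography. Augustino, Nannicini, Terlaky and Zuluaga [1] obtained a convergent method of this kind for SDO. With $O(n^2)$ constraints it uses $\widetilde O(n^{3.5}\kappa^2/\epsilon)$ QRAM accesses and $\widetilde O(n^{4.5})$ arithmetic operations, where $\kappa$ bounds the condition numbers of the Newton systems. They found no overall speedup and conjectured that other techniques would be needed. They asked for polylogarithmic dependence on $1/\epsilon$, and for a way to exchange dependence on $\kappa$ for dependence on the dimension.

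Iterative refinement improves the dependence on $\epsilon$ [3, 11]. Condition numbers remain in those bounds, and in related methods for quadratic and semidefinite optimization [4, 5]. Apers and Gribling [6] avoid them for linear optimization, with a speedup when there are many more constraints than variables. The quantum Lasso algorithm of [7] depends polynomially on $1/\epsilon$. Quantum mean estimation is combined with accelerated variance reduction in [8].

The cost of a QLSA cannot in general be sublinear in $\kappa$ [9], although better instance-dependent bounds exist for preparing the solution state [10]. Tomography multiplies this cost by the dimension [12]. For a square Gaussian matrix, $\kappa$ is of order $d$, and a single linear solve by this route takes time $\widetilde O(d^{2.5})$.

Classically, the accelerated proximal gradient method [14] solves (1) in time $\widetilde O(md\kappa)$ with $\widetilde O(\kappa)$ proximal calls. Direct methods solve a linear system in time $d^{\omega+o(1)}$, where now $\omega\le9/4$ [15]. The corresponding bound for SDO with $\Theta(n^2)$ constraints is $n^{4.5+o(1)}$ [17]. Randomized solvers remove the effect of a few *large* singular values [18], but the difficulty with a square Gaussian matrix comes from its small ones.

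### 1.2 Contributions of this paper

Assume $\|M\|\le1$. For square $M$, our parameter is a known bound

$$\Lambda=\bar\kappa d\ \ge\ \sum_{j=1}^d\frac1{\sigma_j(M)} .$$

With QRAM, Theorem 1 produces an $\epsilon$-solution of (1), for every $b$ and $\psi$, using

$$O^*(\bar\kappa^{3/2}d^2)\ \text{time}\qquad\text{and}\qquad O^*(\bar\kappa d)\ \text{proximal calls}.$$

Here $O^*$ hides subpolynomial factors and powers of $\log(1/\epsilon)$.

Now let $M$ be an arbitrary matrix with $d\le m=O(d)$, perturbed by Gaussian noise of constant relative spectral norm. Then, with probability $0.99$, no condition number remains in the bound, even if $b$ and $\psi$ are chosen after the perturbation. The total time is $O^*(d^2)$ whenever proximal calls take nearly linear time (Corollary 2). For (2) it is $O^*(n^{\omega+2})\le O^*(n^{4.25})$ (Corollary 3). Both bounds are below the best known classical cost of one linear solve with a square matrix of this kind.

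Theorem 2 needs no assumption beyond $\sigma_{\min}(M)\ge1/\kappa$. It solves (1) in time $O^*(md+m\sqrt d\,\kappa)$ with $O^*(\kappa)$ proximal calls. Apart from reading the input, this saves a factor $\sqrt d$ on the matrix products of the accelerated gradient method.

The main obstacle is that (1) is nonlinear, so a solver must alternate between linear algebra and proximal calls many times. An exact matrix–vector product already costs $d^2$. An approximate quantum product is cheaper, but acceleration amplifies its error.

We therefore nest accelerated methods along a chain of regularization parameters $\lambda$. Level $\lambda$ is visited about $\sqrt\lambda$ times and tolerates errors proportional to $\sqrt\lambda$. Quantum estimation has cost inversely proportional to the error, so every level has the same total cost. For Theorem 1 we run this chain on the dual problem, whose frequently visited levels involve only a few singular directions. Those directions are computed once and stored.

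We build on the following ideas:

- variable-time amplitude amplification [19, 20];
- sketches whose size is governed by the stable rank [21];
- tomography with a state-preparation circuit, and its use for matrix–vector products [12, 13];
- accelerated proximal point methods [22] and gradient sliding [23];
- chains of regularized preconditioners [18].

Our algorithms are not interior point methods, and they do not settle the questions of [1] for linear SDO. They give the kind of speedup sought there for strongly convex quadratic objectives.

Section 2 fixes the model. Section 3 proves the linear system subroutine that we use as a tool. Section 4 analyzes the nested acceleration, and Section 5 constructs its quantum implementation. Section 6 gives the running times, and Section 7 concludes.

## 2 Preliminaries

Norms are Euclidean or spectral unless marked otherwise, and $\|v\|_A^2=v^\top Av$. We write $Q=M^\top M$, and $T_q$ is the Chebyshev polynomial of degree $q$.

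As in [1], we assume a classical-write, quantum-read QRAM. *Time* counts gates, QRAM accesses and classical arithmetic operations, but not proximal calls. The notation $\widetilde O$ hides factors polylogarithmic in the dimensions, the conditioning bounds, the inverse precision and the inverse failure probability $1/\delta$. The notation $O^*$ also hides $\Gamma^{o(1)}$, where $\Gamma$ is the conditioning bound ($\Lambda$ or $\kappa$) of the statement at hand.

Every randomized subroutine below has cost polylogarithmic in its inverse failure probability. By a union bound, we may argue as if all of them succeed.

We use the recent result that a $d\times d$ matrix can be multiplied by a $d\times\lceil\sqrt d\,\rceil$ matrix in $d^{2+o(1)}$ operations [16].

### 2.1 Rules for block-encoded matrices

An *$\alpha$-encoding* of a real matrix $Y$ is a circuit whose top-left block is $Y/\alpha$. Its *cost* is its running time. Vectors are matrices with one column. We use three standard rules [24].

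**(E1)** Encodings can be transposed, and $\alpha$ can be increased. Given $\alpha_i$-encodings of $Y_i$, the product $Y_1Y_2$ has an $\alpha_1\alpha_2$-encoding, and $\sum_ic_iY_i$ has a $(\sum_i|c_i|\alpha_i)$-encoding. Costs add, up to $\widetilde O(1)$ per term.

**(E2)** From a 1-encoding of a symmetric matrix $H$, one obtains a 1-encoding of $T_q(H)$ with $q$ uses. From a 1-encoding of any $Y$, one obtains a 1-encoding of $3Y(I-\frac43Y^\top Y)$ with exactly three uses. We call the second operation *tripling*.

**(E3)** A matrix $Y$ can be stored in time nearly linear in its number of entries. It then has a $\|Y\|_F$-encoding of cost $\widetilde O(1)$.

Polylogarithmically many bits per rotation make the implementation error of all our circuits negligible, so we treat encodings as exact.

### 2.2 Extracting a vector: tomography

We use Hoeffding's inequality in Euclidean space [25]. If $v_i$ are independent, centered and satisfy $\|v_i\|\le a_i$, then $\Pr(\|\sum v_i\|\ge u)\le2\exp(-u^2/(2\sum a_i^2))$. The following lemma is a simple form of the procedures in [12, 13].

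**Lemma 1.** *Given an $\alpha$-encoding of $c\in\mathbb R^k$, we can estimate $c$ to error $\eta$ with $\widetilde O(k\lceil\alpha/\eta\rceil^2)$ uses of the encoding.*

*Proof.* Put a control qubit in uniform superposition. In one branch run the encoding, and in the other prepare the uniform superposition over $k$ indices. Apply a Hadamard gate to the control and measure.

The outcome with sign $\pm$, clean ancillas and index $l$ has probability $(c_l/\alpha\pm k^{-1/2})^2/4$. On this outcome record $\pm\alpha\sqrt k\,e_l$, and otherwise record $0$. The recorded vector has mean $c$ and norm at most $\alpha\sqrt k$. Average independent runs and apply Hoeffding's inequality. ∎

## 3 Classical Solutions of Quantum Linear Systems

In this section, $H$ is an invertible symmetric $N\times N$ matrix with a 1-encoding of cost $\tau$, and $\Lambda_H\ge\operatorname{tr}|H|^{-1}\ge N$ is known. After padding $H$ with an identity block, which at most doubles $\Lambda_H$, we assume that $N$ is a power of two.

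### 3.1 Filters and their amplification

Let $q_j=9^j$, and let $L$ be the least integer with $q_L\ge2\Lambda_H$. Define

$$C_j=T_{q_j}(H),\qquad F_j=q_j^{-1}C_jH^{-1}.$$

Since $T_{q_j}(\sin u)=\sin(q_ju)$, an eigenvalue $s$ of $H$ gives an eigenvalue of $F_j$ of modulus at most $\min\{1,1/(q_j|s|)\}$. Hence

$$F_0=I,\qquad\|C_j\|,\|F_j\|\le1,\qquad\|F_j\|_F^2\le\Lambda_H/q_j,\qquad\|F_L\|\le\tfrac12. \tag{3}$$

Put

$$\varphi(s)=\frac{T_9(s)}{9s}=\frac19\Big(1+2\sum_{k=1}^4(-1)^kT_{2k}(s)\Big).$$

Then $F_{j+1}=\varphi(C_j)F_j$. The absolute values of the coefficients sum to one, so $\varphi(C_j)$ and $F_j$ have 1-encodings of cost $O(q_j\tau)$.

Since $\varphi(0)=1$, the function $g(s)=(1-\varphi(s)^2)/s$ is a fixed polynomial. Thus $G_j=F_j^2g(C_j)$ has an $O(1)$-encoding of cost $O(q_j\tau)$, and

$$I-F_j^2=\sum_{i<j}(F_i^2-F_{i+1}^2)=\sum_{i<j}G_iC_i. \tag{4}$$

The next lemma is a matrix form of variable-time amplification [19, 20].

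**Lemma 2.** *Let $a\in\{3,9\}$ and $\theta\in(0,\frac12]$. Suppose $Y$ has a $\beta$-encoding of cost $O(\tau)$, and $\|a^iF_iY\|\le1$ for $0\le i\le j$. Then some matrix within distance $(j+1)\theta^2$ of $a^jF_jY$ has a $\theta^{-1}$-encoding of cost $O((j+1+\beta)q_j\tau)$.*

*Proof.* We construct circuits with blocks $\theta a^iF_iY\Xi_i$, where $\|\Xi_i\|\le1$ and $\|\Xi_i-I\|\le(i+1)\theta^2$. Tripling a block of norm $u\le\frac12$ multiplies it by 3, and on the right by a contraction within $\frac43u^2$ of $I$.

For $i=0$, take the least $k\ge0$ with $3^k/\theta\ge\beta$. Raise the normalization to $3^k/\theta$ and triple $k$ times. This costs $O((1+\beta)\tau)$, and the total distortion is at most $\frac43\theta^2\sum_{l\ge1}9^{-l}\le\theta^2$.

To pass from $i$ to $i+1$, multiply on the left by $\varphi(C_i)$. By hypothesis, the block now has norm at most $\theta/a$. Triple once if $a=3$ and twice if $a=9$. This adds distortion at most $\theta^2$.

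The costs satisfy $\tau_{i+1}\le9(\tau_i+O(q_i\tau))$, which gives the stated bound. ∎

### 3.2 Random coarse spaces

**Lemma 3.** *Let $\eta\in(0,1)$. In time $\widetilde O(N)$ we can sample matrices $\Omega_j\in\mathbb R^{N\times k_j}$, for $1\le j<L$, with $3^j$-encodings of cost $\widetilde O(1)$. With probability $1-\delta$ they satisfy $k_j=\widetilde O(\eta^{-2}\Lambda_H/q_j)$ and*

$$\|F_i\Omega_j\Omega_j^\top F_i-F_i^2\|\le\eta\,9^{j-i}\qquad(0\le i\le j).$$

*Proof.* Let $\ell=\log(2NL/\delta)$, let $s=C\eta^{-2}\ell^2$ for a large constant $C$, and let $\pi_j=\min\{1,s\Lambda_H/(q_jN)\}$. Let $U$ be the normalized Hadamard matrix with independent random signs on its rows. Keep each column of $U$ independently with probability $\pi_j$, and scale the kept columns by $\pi_j^{-1/2}$ to form $\Omega_j$.

We have $\pi_j^{-1/2}\le3^j$. Storing the signs, the list of kept indices and the inverse of that list therefore gives the encoding. The bound on $k_j$ is a Chernoff bound, using $q_j<2\Lambda_H$.

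By (3) and Hoeffding's inequality, all columns $v_l$ of $F_iU$ satisfy $\|v_l\|^2=O(\ell\Lambda_H/(q_iN))$. If $\pi_j=1$, the deviation in the statement is zero. Otherwise, conditionally on $U$, it equals $\sum_l(\chi_l/\pi_j-1)v_lv_l^\top$ for independent Bernoulli variables $\chi_l$.

Each term has norm at most $R=O(\ell\,9^{j-i}/s)$, and the matrix variance is at most $R\|F_i^2\|\le R$. The matrix Bernstein inequality [26] bounds the deviation by $O(\sqrt{R\ell}+R\ell)\le\eta\,9^{j-i}$. ∎

### 3.3 Multilevel readout

**Proposition 1.** *Let $r$ have a $\beta$-encoding of cost $O(\tau)$, and let $x=H^{-1}r$. For any $\gamma>0$, we can output a classical vector within distance $\gamma$ of $x$ in time*

$$\widetilde O\left(\Lambda_H\tau\Big(1+\frac{\beta+\|x\|}{\gamma}\Big)\right).$$

*Proof.* We maintain a classical vector $\tilde x$ and a bound $\xi\ge\|x-\tilde x\|$, starting from $\tilde x=0$ and $\xi=\beta\Lambda_H$. It suffices to halve $\xi$ within the stated time whenever $\xi>\gamma$.

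Let $e=(x-\tilde x)/\xi$, so that $\|e\|\le1$. The vector $w=He=(r-H\tilde x)/\xi$ has a $\beta'$-encoding with $\beta'\le1+(\beta+\|x\|)/\gamma$. We estimate $e$ to error $\frac12$. Set $\eta=1/(28L)$, and let $\theta$ be a small constant multiple of $\sqrt\eta/L$.

First, $q_iF_iw=C_ie$ has norm at most one. Lemma 2 with $a=9$, combined with (4), gives vectors $h_j$ such that

$$\|h_j-(I-F_j^2)e\|\le\eta .$$

Each $h_j$ has an $\widetilde O(1)$-encoding of cost $\widetilde O((1+\beta')q_j\tau)$.

Second, Lemma 3 gives $\|F_i\Omega_j\|^2\le2\cdot9^{j-i}$. So Lemma 2 applies with $a=3$ and $Y=3^{-j}\Omega_j/2$. It gives matrices $R_j$ close to $F_j\Omega_j$, with

$$\|R_jR_j^\top-F_j^2\|\le2\eta,\qquad\|R_j\|\le2 .$$

Each $R_j$ has an $\widetilde O(1)$-encoding of cost $\widetilde O(q_j\tau)$.

Set $z_L=h_L$. For $j=L-1,\dots,1$, use Lemma 1 to obtain a classical vector $c_j\in\mathbb R^{k_j}$ with $\|c_j-R_j^\top z_{j+1}\|\le\eta$. Store it, and define $z_j=h_j+R_jc_j$. Then

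$$z_j-e=F_j^2(z_{j+1}-e)+\big[h_j-(I-F_j^2)e\big]+(R_jR_j^\top-F_j^2)z_{j+1}+R_j(c_j-R_j^\top z_{j+1}).$$

As long as $\|z_{j+1}\|\le2$, the error grows by at most $7\eta$ per level. Initially $\|z_L-e\|\le\frac14+\eta$ by (3). By induction, every $z_j$ has norm at most 2, and $\|z_1-e\|\le\frac12-\eta$. Finally, we read $z_1$ to error $\eta$ with Lemma 1.

Because $c_j$ is classical, $z_j$ has an $\widetilde O(1)$-encoding of cost $\widetilde O((1+\beta')q_j\tau)$ that does not call the higher levels. Level $j$ therefore takes time $\widetilde O(k_jq_j(1+\beta')\tau)=\widetilde O((1+\beta')\Lambda_H\tau)$. The last readout has the same bound, since $N\le\Lambda_H$. ∎

**Corollary 1.**

*(a) A vector in $\mathbb R^N$ with a $\beta$-encoding of cost $\tau$ can be read to error $\gamma$ in time $\widetilde O(N\tau(1+\beta/\gamma))$.*

*(b) For classical $r$, the vector $H^{-1}r$ can be computed to error $\gamma\|r\|$ in $O(\log(2+\Lambda_H/\gamma))$ rounds. Each round takes time $\widetilde O(\Lambda_H\tau)$ and one exact product with $H$.*

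*Proof.* For (a), which recovers the bound of [12], take $H=I$. For (b), maintain $\tilde x$ and $\xi$ as above, but compute and store the residual $r-H\tilde x$ exactly. It has a $\xi$-encoding, so Proposition 1 with target error $\xi/2$ takes time $\widetilde O(\Lambda_H\tau)$. ∎

## 4 Technical Results on Inexact Acceleration

This section is classical. Fix a closed proper convex function $h$. For $A\succ0$, define

$$P_A(z,c)=\arg\min_y\left\{\tfrac12\|y-z\|_A^2+c^\top y+h(y)\right\}.$$

Monotonicity of $\partial h$ gives

$$\|P_A(z,c)-P_A(z',c')\|_A\le\|z-z'-A^{-1}(c-c')\|_A. \tag{5}$$

**Definition 1.** An *$\eta$-solver for $A$* takes $a>0$, $z$ and $c$. It returns $y$ with $\|y-y^*\|_A\le\eta\|z-y^*\|_A$, where $y^*=P_{aA}(z,c)$. An *$\eta$-product with $A$* takes $v$ and returns $u$ with $\|u-Av\|_{A^{-1}}\le\eta\|v\|_A$.

Errors may be adversarial. A solver for $A$ is also a solver for every positive multiple of $A$, and in the proofs we take $a=1$ by rescaling $h$ and $c$. An $\eta$-product with $A$ gives an $\eta$-product with $A+\lambda I$ for any $\lambda\ge0$.

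Fix the constants $\chi=54$ and $\eta_0=1/(8\chi)$.

**Lemma 4.** *Let $A\preceq A'\preceq\chi A$ and $\eta\in(0,\frac12]$. An $\eta$-solver for $A$ can be implemented with $O(\log(1/\eta))$ calls to an $\eta_0$-solver for $A'$, and as many $\Omega(\eta)$-products with $A$.*

*Proof.* The point $y^*=P_A(z,c)$ is fixed by the map $\Psi(y)=P_{A'}(y,\,c+A(y-z))$. By (5), $\Psi$ contracts the $A'$-norm by the factor $1-1/\chi$. Starting at $z$, we iterate $\Psi$ using the given solver and $\varepsilon$-products, where $\varepsilon=\eta/(5\chi^{3/2})\le\eta_0$.

Let $r=\|y-y^*\|_{A'}$ and $r_0=\|z-y^*\|_{A'}$. The product error has $A'^{-1}$-norm at most $\varepsilon(r+r_0)$. So the exact solution of the perturbed step is within

$$r'=(1-1/\chi)r+\varepsilon(r+r_0)$$

of $y^*$. The next iterate is therefore within

$$r'+\eta_0(r+r')\le\Big(1-\frac1{2\chi}\Big)r+2\varepsilon r_0$$

of $y^*$. After $O(\log(1/\eta))$ steps, $r\le5\chi\varepsilon r_0\le\eta\|z-y^*\|_A$. ∎

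The next lemma is an accelerated proximal point step [22], with errors measured as in Definition 1.

**Lemma 5.** *There is a constant $c_0>0$ such that the following holds. If $\rho\ge2$, $\lambda>0$ and $A\succeq(\lambda/\rho)I$, then an $\eta_0$-solver for $A$ can be implemented with $O(\sqrt\rho\log\rho)$ calls to a $c_0\rho^{-2}$-solver for $A+\lambda I$.*

*Proof.* Rescale so that $\lambda=1$. Put $\eta=c_0\rho^{-2}$, $y^*=P_A(z,c)$ and $R=\|z-y^*\|_A$.

Let $\Phi$ be the Moreau envelope, with parameter one, of the objective defining $y^*$. It has minimizer $y^*$, is 1-smooth, and is $\vartheta^2$-strongly convex for $\vartheta=(1+\rho)^{-1/2}$. Its gradient is $u-p(u)$, where

$$p(u)=P_{A+I}(z,\,c+z-u).$$

Since $p(y^*)=y^*$, inequality (5) gives $\|p(u)-y^*\|_{A+I}\le\|u-y^*\|$. Also $\|z-y^*\|_{A+I}\le R/\vartheta$. One call to the given solver thus computes $p(u)$ with error at most

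$$\eta\big(\|u-y^*\|+R/\vartheta\big) \tag{6}$$

in the $(A+I)$-norm, and hence also in the Euclidean norm.

Run Nesterov's method on $\Phi$ from $x=v=z$:

$$u=\frac{x+\vartheta v}{1+\vartheta},\qquad x^+=u-g,\qquad v^+=(1-\vartheta)v+\vartheta u-\frac g\vartheta .$$

Consider the potential $V=\Phi(x)-\Phi(y^*)+\frac{\vartheta^2}2\|v-y^*\|^2$. Suppose first that $g=\nabla\Phi(u)$. Smoothness, convexity of the squared norm and the identity $\vartheta(v-u)=u-x$ give

$$\begin{aligned}V^+\le{}&(1-\vartheta)\Big[\Phi(u)+g^\top(x-u)-\Phi(y^*)+\tfrac{\vartheta^2}2\|v-y^*\|^2\Big]\\&+\vartheta\Big[\Phi(u)+g^\top(y^*-u)+\tfrac{\vartheta^2}2\|u-y^*\|^2-\Phi(y^*)\Big]\le(1-\vartheta)V.\end{aligned}$$

The function $\sqrt{\Phi-\Phi(y^*)}$ is $2^{-1/2}$-Lipschitz, because $\|\nabla\Phi\|^2\le2(\Phi-\Phi(y^*))$. An error of norm $\varepsilon$ in $g$ therefore gives

$$\sqrt{V^+}\le(1-\vartheta/2)\sqrt V+\varepsilon .$$

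Initially $\sqrt V\le\sqrt\rho\,R$. While $\sqrt V\le2\sqrt\rho\,R$, we have $\|u-y^*\|\le\sqrt{2V}/\vartheta=O(\rho R)$, so $\varepsilon=O(\eta\rho R)$ by (6). After $k$ steps,

$$\sqrt V\le(1-\vartheta/2)^k\sqrt\rho\,R+O(\eta\rho^{3/2}R).$$

For small $c_0$, this preserves the bound $\sqrt V\le2\sqrt\rho\,R$.

After $k=O(\sqrt\rho\log\rho)$ steps we have $\|x-y^*\|=O(\eta\rho^2R)$. Return the computed value of $p(x)$. By (6), its $A$-distance from $y^*$ is $O(c_0R)$, which is at most $\eta_0R$ for small $c_0$. ∎

**Definition 2.** Let $I\preceq B\preceq\Gamma^2I$ with $\Gamma\ge2$. Put $\rho=2^{\sqrt{\log_2\Gamma}}$, $K=\lceil2\sqrt{\log_2\Gamma}\,\rceil$ and $\lambda_i=\rho^i$. A *chain for $B$* is a sequence $A_0=B,\ A_1,\dots,A_{K-1},\ A_K=\lambda_KI$ such that

$$A_i\succeq\lambda_iI,\qquad\tfrac13(B+\lambda_iI)\preceq A_i\preceq2(B+\lambda_iI). \tag{7}$$

Condition (7) holds automatically for $i=0$ and $i=K$.

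**Proposition 2.** *Given a chain for $B$ and $\epsilon\in(0,\frac12]$, an $\epsilon$-solver for $B$ can be implemented with:*

1. *$O^*(1)$ products with $B$, of accuracy $\Omega(\min\{\epsilon,\rho^{-2}\})$;*
2. *$O^*(\sqrt{\lambda_i})$ products with $A_i$, of accuracy $\Omega(\rho^{-2})$, for each $0<i<K$;*
3. *$O^*(\Gamma)$ proximal calls for $h$, and $O^*(\Gamma)$ vector additions and scalings.*

*Proof.* One proximal call is an exact solver for $A_K$. By (7),

$$\tfrac13(B+\lambda_{i+1}I)\preceq A_i+\lambda_{i+1}I\preceq3(B+\lambda_{i+1}I),$$

and therefore

$$A_i+\lambda_{i+1}I\preceq9A_{i+1}\preceq54(A_i+\lambda_{i+1}I).$$

Lemmas 4 and 5 now build an $\eta_0$-solver for $A_i$. It uses $O(\sqrt\rho\log^2\rho)$ calls to an $\eta_0$-solver for $A_{i+1}$, and as many $\Omega(\rho^{-2})$-products with $A_i$. A last application of Lemma 4, with $A=A'=B$, gives accuracy $\epsilon$.

The solver at level $i$ is called $O\big((C\sqrt\rho\log^2\rho)^i\log(1/\epsilon)\big)$ times, for an absolute constant $C$. Both $\rho$ and $(C\log^2\rho)^K$ are $\Gamma^{o(1)}$, and $\lambda_K\le\rho\Gamma^2$. The counts follow. ∎

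**Remark 1 (Inexact proximal calls).** An additional additive error $\gamma$ in the inner solver of Lemma 4 adds $O(\gamma)$ to its output error. The proof of Lemma 5 then holds with $R$ replaced by $\max\{R,O(\gamma/\eta)\}$. Each level thus multiplies additive errors by $O(\rho^2)$, and the whole chain multiplies them by $\Gamma^{O(1)}$. The same estimates bound all iterates and linear terms by $\Gamma^{O(1)}(\|z\|+\|c\|+\|y^*\|+\gamma)$. Hence logarithmically many digits suffice in the proximal calls.

## 5 Quantum Algorithms for Constrained Least Squares

### 5.1 Implementing inexact products

We estimate the two factors of a Gram matrix separately. This is what makes the permitted error proportional to $\sqrt\lambda$.

**Lemma 6.** *Let $A=\lambda I+Z^\top Z+WW^\top$ and $\eta\le1$. An $\eta$-product with $A$ can be implemented with one exact product with $WW^\top$, one product with $Z$ and one product with $Z^\top$. Each of the last two may have error $\eta\sqrt\lambda/3$ times the norm of its input.*

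*Proof.* Compute $w\approx Zv$ and then $u\approx Z^\top w$, and return $\lambda v+u+WW^\top v$. We have $\|w-Zv\|\le\frac\eta3\|v\|_A$, so $\|w\|\le2\|v\|_A$. Since $A\succeq\lambda I$ and $ZA^{-1}Z^\top\preceq I$,

$$\|u-Z^\top Zv\|_{A^{-1}}\le\lambda^{-1/2}\|u-Z^\top w\|+\|w-Zv\|\le\eta\|v\|_A .\qquad∎$$

### 5.2 A chain for the dual problem

For the rest of this section, $M$ is square, $\|M\|\le1$ and $\Lambda\ge\sum_j1/\sigma_j(M)$. Put $B=Q^{-1}$, so that $I\preceq B\preceq\Lambda^2I$. For $t\in[0,1]$, let

$$H_t=\begin{pmatrix}tI&M^\top\\M&-tI\end{pmatrix},\qquad\text{so that}\qquad H_t^2=\begin{pmatrix}Q+t^2I&0\\0&MM^\top+t^2I\end{pmatrix}.$$

Once $M$ is stored, $H=H_t/(3\sqrt d)$ has a 1-encoding of cost $\widetilde O(1)$. Section 3 applies to it with

$$\Lambda_H=6\sqrt d\,\Lambda. \tag{8}$$

Solving a system with $H_0$ applies $M^{-1}$ or $M^{-\top}$.

Let $E_1,E_2:\mathbb R^d\to\mathbb R^{2d}$ be the inclusions of the two blocks. Define

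$$Z_t=H_t^{-1}E_1,\qquad J_t=tM^{-1}E_2^\top H_t^{-1}.$$

Then $Z_t^\top Z_t=(Q+t^2I)^{-1}$ and $J_tJ_t^\top=t^2(Q^2+t^2Q)^{-1}$. Consequently,

$$B=Z_t^\top Z_t+J_tJ_t^\top. \tag{9}$$

The first term has norm at most $t^{-2}$. The second can be replaced by an explicit matrix of low rank.

**Lemma 7.** *Let $0<t\le\Lambda^{-1/2}$. In time $O^*(\Lambda^{3/2}\sqrt d)$ we can compute $W_t\in\mathbb R^{d\times k}$, with $k=\widetilde O(1+\Lambda t)$, such that*

$$\tfrac12B\preceq Z_t^\top Z_t+W_tW_t^\top\preceq\tfrac32B .$$

*Proof.* The matrix $\Sigma=Q^{1/2}J_tJ_t^\top Q^{1/2}=t^2(Q+t^2I)^{-1}$ has norm at most one, and

$$\operatorname{tr}\Sigma=\sum_j\frac{t^2}{\sigma_j^2+t^2}\le\sum_j\frac t{2\sigma_j}\le\frac{\Lambda t}2 .$$

For a centered Gaussian distribution with $\|\Sigma\|\le1$, the sample covariance of $k=O(\operatorname{tr}\Sigma+\log(2/\delta))$ samples is within $\frac14$ of $\Sigma$ with probability $1-\delta$ [27]. So for a standard Gaussian matrix $G\in\mathbb R^{2d\times k}$, the matrix $W=J_tG/\sqrt k$ satisfies $\|Q^{1/2}WW^\top Q^{1/2}-\Sigma\|\le\frac14$.

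Any $W_t$ with $\|W_t-W\|_F\le\frac1{20}$ satisfies the same inequality with $\frac12$ in place of $\frac14$. By (9), this proves the spectral bound.

Each column of $W$ requires one solve with $H_t$ and one with $H_0$, to inverse polynomial accuracy. We run Corollary 1(b) on all $k=\widetilde O(\sqrt\Lambda)$ columns in synchronized rounds. By (8), the quantum work is $\widetilde O(k\sqrt d\,\Lambda)$.

In each round, the exact products form one product of a $2d\times2d$ matrix with a $2d\times k$ matrix. This takes $d^{2+o(1)}\lceil k/\sqrt d\,\rceil$ operations [16], which is within the bound because $\Lambda\ge d$. ∎

Take $\Gamma=\Lambda$ and $t_i=\max\{\lambda_i,\Lambda\}^{-1/2}$. For $0<i<K$, define

$$A_i=\begin{cases}\lambda_iI+Z_{t_i}^\top Z_{t_i}+W_{t_i}W_{t_i}^\top&\text{if }\lambda_i<\Lambda,\\[2pt]\lambda_iI+W_{t_i}W_{t_i}^\top&\text{if }\lambda_i\ge\Lambda.\end{cases} \tag{10}$$

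**Proposition 3.** *The matrices (10) form a chain for $B$. For $0<i<K$, an $\Omega(\rho^{-2})$-product with $A_i$ takes time $O^*(\Lambda^{3/2}\sqrt d/\sqrt{\lambda_i})$.*

*Proof.* Suppose $\lambda_i<\Lambda$. Then (7) follows directly from Lemma 7.

Suppose $\lambda_i\ge\Lambda$. Then $Z_{t_i}^\top Z_{t_i}\preceq\lambda_iI$, so $\frac12B\preceq A_i\preceq\lambda_iI+\frac32B$. Together with $A_i\succeq\lambda_iI$, this gives (7).

In both cases, the exact product with $W_{t_i}W_{t_i}^\top$ takes time $\widetilde O(d(1+\Lambda t_i))=\widetilde O(d\Lambda/\sqrt{\lambda_i})$, because $\lambda_i<\Lambda^2$. This is within the bound, since $d\le\Lambda$.

When $\lambda_i<\Lambda$, we also need the two inexact products of Lemma 6. Each is a solve with $H_{t_i}$, and $\|H_{t_i}^{-1}\|\le\sqrt\Lambda$. For a stored unit input, Proposition 1 applies with $\beta\le1$, $\|x\|\le\sqrt\Lambda$ and $\gamma=\Omega(\rho^{-2}\sqrt{\lambda_i})$. By (8), the time is $\widetilde O\big(\sqrt d\,\Lambda\cdot\rho^2\sqrt{\Lambda/\lambda_i}\big)$. ∎

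**Algorithm 1** (square $M$). *Input:* $M$, $b$, $\psi$, $\Lambda$, $\epsilon$.

1. Store $M$, and compute the matrices $W_{t_i}$ by Lemma 7.
2. Set $c=M^\top b$, $\epsilon'=\epsilon/(3\Lambda)$ and $h=\psi^*$, the convex conjugate of $\psi$.
3. Approximate $P_B(c,0)$ with the $\epsilon'$-solver of Proposition 2 for the chain (10). Call the result $y$.
4. Let $\hat x$ be the result of an $\epsilon'$-product of $B$ with $c-y$.
5. Return $x=\operatorname{prox}_\psi\big(\hat x-M^\top(M\hat x-b)\big)$.

## 6 Complexity

### 6.1 Running times

**Theorem 1.** *Let $M\in\mathbb R^{d\times d}$ be invertible with $\|M\|\le1$, and let a bound $\Lambda=\bar\kappa d\ge\max\{2,\sum_j1/\sigma_j(M)\}$ be given. For every $b$, every closed proper convex $\psi$ and every $\epsilon\in(0,1)$, Algorithm 1 returns an $\epsilon$-solution of (1) with probability at least $1-\delta$. With access to QRAM, it takes time*

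$$O^*(\Lambda^{3/2}\sqrt d)=O^*(\bar\kappa^{3/2}d^2)$$

*and makes $O^*(\bar\kappa d)$ proximal calls.*

*Proof.* The vector $y^*=c-Qx^*$ lies in $\partial\psi(x^*)$. Equivalently, $B(c-y^*)=x^*\in\partial\psi^*(y^*)$, which says that $y^*=P_B(c,0)$. Moreover, $\|c-y^*\|_B=\|x^*\|_Q\le\|x^*\|$. Therefore

$$\|\hat x-x^*\|_Q\le\|y-y^*\|_B+\epsilon'\|c-y\|_B\le3\epsilon'\|x^*\| .$$

It follows that $\|\hat x-x^*\|\le\epsilon\|x^*\|$.

Step 5 is a proximal gradient step for a 1-smooth function. It does not increase the distance to $x^*$, and it satisfies $f(x)-f(x^*)\le\frac12\|\hat x-x^*\|^2$ [14]. So $x$ is an $\epsilon$-solution.

Step 1 takes time $O^*(\Lambda^{3/2}\sqrt d)$ by Lemma 7. A product with $B=M^{-1}M^{-\top}$ takes time $\widetilde O(\sqrt d\,\Lambda+d^2)$ by Corollary 1(b), and there are $O^*(1)$ such products.

By Propositions 2 and 3, each of the other levels takes total time

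$$O^*(\sqrt{\lambda_i})\cdot O^*\big(\Lambda^{3/2}\sqrt d/\sqrt{\lambda_i}\big)=O^*(\Lambda^{3/2}\sqrt d).$$

The vector operations take time $O^*(d\Lambda)$. Finally, Moreau's identity $\operatorname{prox}_{a\psi^*}(u)=u-a\operatorname{prox}_{\psi/a}(u/a)$ turns each of the $O^*(\Lambda)$ proximal calls for $h$ into one call for $\psi$. ∎

Applying Proposition 2 to the primal problem gives a bound in terms of the ordinary condition number.

**Theorem 2.** *Let $M\in\mathbb R^{m\times d}$, with $m\ge d$, have all singular values in $[1/\kappa,1]$ for a given $\kappa\ge2$. With access to QRAM, an $\epsilon$-solution of (1) can be found with probability at least $1-\delta$ in time $O^*(md+m\sqrt d\,\kappa)$, using $O^*(\kappa)$ proximal calls.*

*Proof.* Put $Z=\kappa M$, $B=Z^\top Z$, $\Gamma=\kappa$ and $h=\kappa^2\psi$. Then $x^*=P_B(0,-\kappa^2M^\top b)$, and the matrices $A_i=B+\lambda_iI$ for $0<i<K$ form a chain. We compute the products with $B$ exactly, in time $O(md)$ each.

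The matrix $Z$ has a $\kappa\sqrt d$-encoding. By Lemma 6 and Corollary 1(a), a product with $A_i$ takes time $O^*(m\sqrt d\,\kappa/\sqrt{\lambda_i})$.

Proposition 2 with accuracy $\epsilon/\kappa$ therefore gives $\hat x$ with $\|\hat x-x^*\|\le\epsilon\|x^*\|$ within the stated bounds. We finish with Step 5 of Algorithm 1. ∎

### 6.2 Smoothed data

**Lemma 8.** *Let $M=\bar M+\zeta G/\sqrt m$, where $\bar M\in\mathbb R^{m\times m}$ is fixed, $m\ge2$, $\zeta>0$, and $G$ has independent standard Gaussian entries. With probability at least $1-\delta$,*

$$\sum_j\frac1{\sigma_j(M)}=O\Big(\frac{m\log m}{\zeta\delta}\Big).$$

*Proof.* Order the singular values increasingly. For $2\le k\le m/2$, delete $k$ columns of $M$ to obtain $M'$. By interlacing, $k\sigma_{2k}^{-2}\le\operatorname{tr}(M'^\top M')^{-1}$.

This trace is the sum of the inverse squared distances from each column of $M'$ to the span of the others. Conditionally on the others, such a squared distance is $\zeta^2/m$ times a noncentral $\chi^2$ variable with $k+1$ degrees of freedom. The inverse of that variable has mean at most $1/(k-1)$. Hence

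$$\mathbb E\,\sigma_{2k}^{-2}\le\frac{m^2}{\zeta^2k(k-1)},\qquad\text{and so}\qquad\mathbb E\sum_{j\ge4}\sigma_j^{-1}=O\Big(\frac{m\log m}\zeta\Big).$$

Markov's inequality bounds this part of the sum. For the remaining terms, we use the estimate $\Pr(\sigma_1^{-1}\ge u)\le2.35\,m/(\zeta u)$ of Sankar, Spielman and Teng [28]. ∎

**Corollary 2.** *Let $m\ge d$ and $M=\bar M+\zeta G/\sqrt m\in\mathbb R^{m\times d}$, where $\|\bar M\|\le1$, the parameter $\zeta\in(0,1]$ is known, and $G$ is standard Gaussian. The data $b$ and $\psi$ may depend arbitrarily on $M$. With access to QRAM, an $\epsilon$-solution of (1) can be found with probability at least $1-\delta-e^{-m/2}$ in time*

$$O^*\big(m^2(\zeta\delta)^{-3/2}\big),$$

*using $O^*(m/(\zeta\delta))$ proximal calls. In particular, suppose that $m=O(d)$, that $\zeta$ and $\delta$ are constant, and that proximal calls take time $\widetilde O(d)$. Then the total time is $d^{2+o(1)}\operatorname{polylog}(1/\epsilon)$.*

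*Proof.* Append $m-d$ independent columns with $N(0,\zeta^2/m)$ entries, and extend $\psi$ so that the new variables are forced to be zero. This does not change the problem.

The square matrix so obtained has norm at most 4, except with probability $e^{-m/2}$, and Lemma 8 applies to it. Divide the objective by 16 and apply Theorem 1 with accuracy $\epsilon/4$. ∎

**Corollary 3.** *Consider (2) with $d\le m=O(n^2)$ and with $M$ as in Corollary 2, for constant $\zeta$ and $\delta$. With access to QRAM, and with probability at least $1-\delta-e^{-m/2}$, we can find $X\succeq0$ with $\|X-X^*\|_F\le\epsilon\|b\|$ in total time*

$$n^{\omega+2+o(1)}\operatorname{polylog}(1/\epsilon).$$

*Proof.* A proximal call is the projection $U\mapsto(U+|U|)/2$. Starting at $S=U/\|U\|_F$, perform $O(\log(1/\gamma))$ iterations of $S\leftarrow(3S-S^3)/2$. Every eigenvalue of $S$ keeps its sign and stays in $[-1,1]$. Those with initial modulus at least $\gamma$ end within $\gamma$ of $\pm1$. Hence $\|US-|U|\|\le\gamma\|U\|_F$.

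Since $0$ is feasible, $\|Mx^*\|\le2\|b\|$, so $\|x^*\|\le n^{O(1)}\|b\|$. We therefore run the algorithm with accuracy $\epsilon/n^{O(1)}$. By Remark 1, it suffices to take $\gamma=\epsilon/n^{O(1)}$ as well.

There are $O^*(n^2)$ proximal calls, each of cost $O^*(n^\omega)$, and the remaining work is $O^*(n^4)$. Adding $\gamma\|U\|_FI$ to the last approximate projection makes the output positive semidefinite. ∎

### 6.3 Comparison with existing algorithms

Table 1 takes $M$ to be a square Gaussian matrix, so that $\kappa$ is of order $d$, and takes $b$ to be arbitrary. A suitable choice of $b$ makes the constraints inactive. Any method for these problems therefore also solves linear systems with $M$.

| Method | Box constraints | Semidefinite cone |
|---|---|---|
| Accelerated proximal gradient [14] | $d^3$ | $n^6$ |
| One linear solve by QLSA and tomography [11, 12] | $d^{2.5}$ | $n^5$ |
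| One classical linear solve [15] | $d^\omega\le d^{2.25}$ | $n^{2\omega}\le n^{4.5}$ |
| **This work, complete problem** | $d^2$ | $n^{\omega+2}\le n^{4.25}$ |
| Input size | $d^2$ | $n^4$ |

*Table 1: Running times, up to subpolynomial factors and powers of $\log(1/\epsilon)$.*

The comparison is with known classical algorithms, and we prove no classical lower bound. A classical algorithm matching Corollary 2 would solve Gaussian linear systems in almost linear time.

The exponent 2 in Theorem 1 is optimal for bounded $\bar\kappa$. Take $\psi=0$, let $b$ be the all-ones vector, and let

$$M=\frac12\begin{pmatrix}I&Y/d\\0&I\end{pmatrix},\qquad Y\in\{0,1\}^{d/2\times d/2}.$$

This matrix has condition number at most 3. When $\epsilon$ is a small multiple of $d^{-2}$, an $\epsilon$-solution determines the number of ones in $Y$. That requires $\Omega(d^2)$ quantum queries [30]. The same argument appears in [13] for exact matrix–vector products.

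The result of [16] enters only in Lemma 7. With the earlier rectangular bound of [29] in its place, the total time in the last statement of Corollary 2 becomes $O^*(d^{2.043})$.

## 7 Conclusion

In the QRAM model, dense square least squares problems with convex constraints can be solved to high precision at a cost governed by the mean condition number of the data. For smoothed data and inexpensive proximal maps, this cost is almost that of reading the input. For the semidefinite cone, the bottleneck is the $O^*(n^2)$ classical projections, and reducing their number would bring the time closer to $n^4$.

Our analysis uses the full column rank of $M$ throughout. Whether a comparable speedup exists for SDO with a linear objective remains open.
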